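# How Fast Can Lightweight Simulated Annealing Select Clients? Tight Bounds on Random Instances

Claude

*Autonomous unpublished manuscript*

**Abstract**—In federated learning (FL), a server repeatedly selects $m$ out of $K$ clients. The BSFL algorithm of Ben Ami, Cohen and Zhao does so by maximizing the estimated speed of the slowest selected client plus an average generalization score. For this maximization they propose accelerated lightweight simulated annealing (ALSA), and prove that it converges in the limit. We determine how far ALSA can be improved by changing its neighborhood and its cooling schedule, when the scores are independent and uniform and $m=\Theta(K)$. With the published schedule, ALSA stays a constant below the optimum for $e^{\Omega(K)}$ steps. We then consider all schedules that cool at most quasi-polynomially fast. For $L$ between a power of $\ln K$ and $\sqrt K$, the smallest error attainable in $e^L$ steps is $L^{-4/3}$, up to logarithmic factors. Finding the optimum takes $\exp(\tilde\Theta(\sqrt K))$ steps. The same bounds hold for classic simulated annealing, so pruning the neighborhood changes neither exponent.

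**Index Terms**—Federated learning, client selection, simulated annealing, cooling schedules, lower bounds.

## I. Introduction

An FL round lasts as long as its slowest participant, but a model trained only on fast clients generalizes poorly. BSFL [1] balances the two effects. Given a speed index $u_k$ and a generalization score $g_k$ for each client, it selects a set $S$ of $m$ clients that maximizes the energy
$$E(S)=\min_{k\in S}u_k+\frac{\alpha}{m}\sum_{k\in S}g_k. \tag{1}$$
The regret bound in [1] assumes that this maximization is exact. To carry it out, [1] introduces ALSA, a form of simulated annealing (SA) whose average number of neighbors is $O(K)$ instead of $O(K^2)$. Theorem 2 of [1] states that ALSA converges as the number of steps tends to infinity. We ask how many steps it needs on a typical instance, and how much a better design could save.

### A. Running Time Results for Simulated Annealing

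The guarantee in [1] rests on Hajek's criterion [2]. The subsequent PAUSE method [3] also uses SA, for more general rewards. It further shows that objectives of the form (1) can be maximized exactly by sorting and scanning, in $O(K\log K)$ time. Our lower bounds therefore concern annealing, and not the complexity of (1).

General convergence rates for SA are expressed through the barriers of a given landscape [4], [5]. They do not say how the best schedule scales with the size of a random problem. Exponential lower bounds are known for specially constructed instances of matching [6] and independent set [7], in the latter case even for adaptive schedules. For random inputs, quasi-polynomial lower bounds are known for planted clique, under restrictions on the initial state or the temperature [8], [9]. Positive results include an approximation scheme for spanning trees [10] and analyses through weak Poincaré inequalities (see [11]). Huse and Fisher [12] argued heuristically that the residual energy of a slowly cooled disordered system decays as a power of the logarithm of time. We prove a law of this kind for (1), with matching bounds on the exponent. We know of no earlier finite-time analysis of ALSA.

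### B. Main Contributions

- **Limits of the published design:** With the schedule of [1], ALSA is essentially no better than a random selection for exponentially many steps. On every instance, its spectral gap is within a polynomial factor of that of classic SA.
- **A lower bound for every gradual schedule:** After $e^L$ steps from a random start, the error is at least $L^{-4/3}$ up to logarithms. This holds even if the neighborhood and the schedule are tuned to the instance.
- **Matching schedules:** Explicit schedules attain this error, and find the optimum in $\exp(\tilde O(\sqrt K))$ steps.

## II. System Model

We consider the selection problem of one FL round. The ratio $\rho=m/K\in(0,1)$ and the weight $\alpha$ are fixed, with $\rho<\alpha<1/\rho$. In this range, the optimal speed threshold lies strictly between its extreme values. The scores are independent, with $u_k$ uniform on $[0,1]$ and $g_k$ uniform on $[-1,1]$. Let $E^*=\max_S E(S)$.

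Annealing runs on an undirected graph whose vertices are the selections, and starts from a uniformly random $s_0$. At step $i\ge1$ it proposes a uniformly random neighbor $U$ of $s_{i-1}$, and accepts it with probability $\min\{1,e^{(E(U)-E(s_{i-1}))/T_i}\}$.

We write $\lambda=\ln K$ and take $K$ large. The constants $c,C>0$, and those in asymptotic notation, depend only on fixed parameters. "With high probability" means with probability tending to one. We omit harmless rounding.

## III. Formulation of the Annealing Design Problem

### A. The Neighborhood

A *swap* replaces one selected client by an unselected one. Classic SA allows all swaps. ALSA allows those that remove the selected client with the lowest $u_k$ or the lowest $g_k$, together with their reversals.

We call a graph *admissible* if all its edges are swaps and it contains every swap that removes the client with the lowest $g_k$. This covers classic SA, ALSA, all graphs between them, and graphs lighter than ALSA.

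### B. The Cooling Schedule

Put $\beta_i=1/(KT_i)$ and $\beta_0=0$. We call a schedule *gradual* if $(\beta_i)$ is nondecreasing and
$$\beta_i-\beta_{i-1}\le e^{-\lambda^{15}}\quad\text{whenever }\beta_i>1/\lambda .$$
This allows geometric cooling from $T=1$ to any polynomially small temperature in quasi-polynomially many steps, with arbitrary pauses. It also covers $T_i=d/\ln(i+1)$ for every $d\ge\lambda^{17}/K$. The schedule of [1] has this form, with $d=\Delta_{max}$ of constant order.

### C. The Objective

We measure the error of the best selection visited in $n$ steps:
$$\varepsilon(n)=E^*-\max_{i\le n}E(s_i).$$

## IV. Performance Analysis

### A. The Published Design

A uniformly random selection has energy $o(1)$, whereas $E^*\to1+\alpha-2\sqrt{\alpha\rho}>0$ in probability (Appendix B).

**Proposition 1.** *Fix $d,\epsilon>0$ and let $T_i=d/\ln(i+1)$. There is $c>0$ such that, on any admissible graph, $E(s_i)<\epsilon$ for all $i\le e^{cK}$ with high probability.*

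**Proposition 2.** *For every instance with distinct scores and every temperature, the spectral gaps of any two admissible graphs are within a factor $K^{O(1)}$.*

Appendix A proves both propositions.

### B. A Lower Bound for All Gradual Schedules

**Theorem 1.** *Let $\lambda^{50}\le L\le\sqrt K/\lambda^9$. With high probability over the scores, every admissible graph and every gradual schedule satisfy*
$$\Pr\big(\varepsilon(e^L)\le\lambda^{-4}L^{-4/3}\big)\le e^{-L}.$$
*In particular, finding the optimum takes more than $\exp(\sqrt K/\lambda^9)$ steps.*

Appendix C gives the proof. By a union bound, $e^{L/2}$ independent restarts do not help.

The exponent has the following informal explanation. Call the speed rank of the slowest selected client the *level* of a selection. After scaling by $K$, the best energy at each level looks like a parabola plus a random walk. At distance $\delta K$ below the optimal level, the slope is of order $\delta$. The random walk then creates traps of depth $1/\delta$, as for a walk in a random environment [13]. Lower levels contain more selections, which adds an opposing entropic slope of order $\beta^{-2}$. Progress thus requires $\beta\gtrsim\delta^{-1/2}$, and leaving a trap then takes $\exp(\delta^{-3/2})$ steps. The error at that distance is of order $\delta^2$.

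The main difficulty is that the chain is out of equilibrium and the landscape changes with $\beta$. Energy gained on entering a trap might carry the chain across it. We exclude this with a reweighted $L^2$ norm whose weight changes only at large gaps between consecutive speeds. The argument builds on the $L^2$ method of [4] and on Davies' exponential weights [14].

### C. Matching Schedules

**Theorem 2.** *There are gradual schedules, independent of the scores, such that the following hold with high probability on any admissible graph.*

*(a) For $L$ as in Theorem 1, a schedule depending on $K$ and $L$ achieves $\varepsilon(e^L)\le\lambda^7L^{-4/3}$.*

*(b) A schedule depending on $K$ visits the optimum within $\exp(\lambda^7\sqrt K)$ steps.*

Appendix D describes the schedules and gives the proof.

## V. Conclusion

On random instances, better cooling reduces the running time of ALSA from $e^{\Omega(K)}$ to $\exp(\tilde\Theta(\sqrt K))$. No gradual schedule or admissible neighborhood reduces it further. Before that time, the best error after $n$ steps is $(\ln n)^{-4/3}$ up to logarithms of $K$. For large systems with the objective (1), the exact method of [3] is therefore preferable. Our bounds do not cover abrupt quenching or reheating, and they leave room for polynomial speedups of ALSA over classic SA.

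## Appendix A: Markov Chain Estimates and Proofs of the Propositions

Relabel the clients so that $u_1<\dots<u_K$. Put $a=2\alpha/\rho$, $v_k=Ku_k$ and $w_k=a(g_k+1)/2$. The $w_k$ are i.i.d. uniform on $[0,a]$ and independent of $v$. The level of $S$ is $\ell(S)=\min S$. Let
$$H(S)=K(E(S)+\alpha)=v_{\ell(S)}+\sum_{k\in S}w_k\in[0,(1+2\alpha)K],$$
and let $H^*$ be its maximum.

The kernel $P_\beta$ is reversible for $\nu_\beta(S)=\deg(S)e^{\beta H(S)}$, where $1\le\deg(S)\le K^2$. Let $Z_\beta$ be the total mass of $\nu_\beta$, let $Z_\beta(j)$ be the mass of level $j$, and put $\pi_\beta=\nu_\beta/Z_\beta$. We drop $\beta$ when it is clear. Write $\|f\|^2=\sum\nu f^2$, let $\bar f_j$ be the $\nu$-average of $f$ on level $j$, and put
$$\mathcal E(f)=\langle f,(I-P)f\rangle=\sum_{\text{edges }\{S,U\}}e^{\beta\min\{H(S),H(U)\}}(f(S)-f(U))^2 .$$
If a measure $p$ has density $f=p/\nu$, then $pP$ has density $Pf$.

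We use the following *domination principle*. Suppose that $p$ is supported on $\{H\ge h_0\}$ and $p\le Ae^{-\beta h_0}\nu_\beta$. Then, for $\beta'\ge\beta$, both $p$ and $pP_{\beta'}$ are at most $Ae^{-\beta'h_0}\nu_{\beta'}$. Taking $h_0=0$ gives
$$\Pr(s_i=S)\le K^2e^{O(K\beta_i)}\Big/\binom Km. \tag{2}$$

*Proof of Proposition 1.* By (2), the law of $s_i$ is at most $K^2(i+1)^{O(1)}$ times the uniform law. Averaged over the scores, a uniform selection has $E\ge\epsilon$ with probability at most $(1-\epsilon/2)^m+e^{-m\epsilon^2/(8\alpha^2)}$, for $\epsilon\le1$. Sum over $i\le e^{cK}$, with $c$ small. $\square$

*Proof of Proposition 2.* We use path comparison [15]. Let $S\to U=S-x+y$ be a swap missing from the graph. Then the client $z$ with the lowest $w$ in $S\cup U$ lies in $S\cap U$. The selection $A=S-z+y=U-z+x$ is adjacent to both $S$ and $U$. Its sum of weights exceeds theirs, and its level is at least the smaller of their levels. Hence $H(A)\ge\min\{H(S),H(U)\}$. Each edge serves at most $2K^2$ swaps, so
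$$\mathcal E\le\mathcal E_{SA}\le4K^2\mathcal E, \tag{3}$$
where $\mathcal E_{SA}$ belongs to classic SA. The measures $\nu$ also agree within a factor $K^2$. The variational formula for the spectral gap gives the claim. $\square$

**Typical scores.** Write $v_j=K\Xi_j/\Xi_{K+1}$, where $\Xi_j=\xi_0+\dots+\xi_{j-1}$ and the $\xi_k$ are i.i.d. standard exponentials. Put $\Gamma=4a+8$, and call a gap $v_{k+1}-v_k$ *large* if it is at least $\Gamma$. With high probability, $K/\Xi_{K+1}=1+O(\lambda/\sqrt K)$ and the following hold for all $i<j$.

- (T1) Both $v_j-v_i$ and $\Xi_j-\Xi_i$ equal $j-i+O(\lambda\sqrt{j-i})$.
- (T2) For every $f$ of total variation $\mathrm{TV}(f)$ on $[0,a]$, $\big|\sum_{k=i}^{j-1}f(w_k)-(j-i)\mathbb Ef(w)\big|\le\lambda\sqrt{j-i}\,\mathrm{TV}(f)$.
- (T3) At least $e^{-2\Gamma}(j-i)-\lambda\sqrt{j-i}$ large gaps lie between $i$ and $j$.
- (T4) Every swap changes $H$ by at least $K^{-5}$.

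The first three follow from the Bernstein, Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities, with a union bound over intervals. For (T4), there are at most $K^4$ differences $v_i-v_j+w_y-w_x$ with $x\ne y$, and each has a bounded density. We assume these properties from now on.

For a measure $p$ and a positive measure $\mu$, with level masses $p(j)$ and $\mu(j)$, define
$$N(p)=\sum_S\frac{p(S)^2}{\mu(S)},\qquad V(p)=N(p)-\sum_j\frac{p(j)^2}{\mu(j)}\ge0 .$$
By Cauchy–Schwarz, $p(\mathcal A)\le\sqrt{N(p)\mu(\mathcal A)}$ for every set $\mathcal A$.

**Lemma 1.** *There is $M=K^{O(1)}$ such that the following hold for $\beta\ge1/\lambda$.*

*(a) $\sum_S\nu(S)(f(S)-\bar f_{\ell(S)})^2\le M\mathcal E(f)$.*

*(b) For $j<k$, $(\bar f_j-\bar f_k)^2\le Me^{O(\beta\lambda)}\mathcal E(f)/\min_{j\le b\le k}Z(b)$.*

*(c) If $Q$ is $P$ killed outside a set that supports $f$, then $\mathcal E(Qf)\le\mathcal E(f)\le M(\|f\|^2-\|Qf\|^2)$.*

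*(d) Partition a set of levels supporting $p$ into blocks. Let $\mu/\nu$ be constant on each block, and let $Q$ be $P$ killed on leaving the current block. Then $N(pQ)\le N(p)-(V(p)+V(pQ))/M$.*

*Proof.* By (3), we may use all swaps in (a) and (b).

(a) We use the complementary encoding of [16]. Join two selections $S,U$ of level $j$ by exchanging $S\setminus U$ for $U\setminus S$, one pair at a time, in independent uniform orders. Give this path the weight $z(S)z(U)$, where $z=e^{\beta H}$. For $A$ on the path, $\bar A=(S\cap U)\cup((S\cup U)\setminus A)$ has level $j$, and $z(A)z(\bar A)=z(S)z(U)$.

Fix $A$ and $\bar A$. By symmetry, the pairs $(S,U)$ with the same union and intersection make a total of $|A\setminus\bar A|+1\le K$ expected visits to $A$. The weight through $A$ is therefore at most $Kz(A)z_j$, where $z_j$ is the sum of $z$ over the level. The weight through an edge obeys this bound at both endpoints. Cauchy–Schwarz gives
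$$\sum_{S,U}z(S)z(U)(f(S)-f(U))^2\le K^2z_j\mathcal E_{SA}(f).$$
The left side equals $2z_j\min_y\sum z(f-y)^2$. Now use $\nu\le K^2z$ and sum over $j$.

(b) The swap $U\mapsto S=U-(j+1)+j$ injects level $j+1$ into level $j$ and changes $H$ by $O(\lambda)$. Write $\bar f_{j+1}-\bar f_j$ as $(\bar f_{j+1}-f(U))+(f(U)-f(S))+(f(S)-\bar f_j)$. Square, sum against $\nu(U)$, and use (a). This proves the claim for adjacent levels, and telescoping gives the rest.

(c) We have
$$\langle f,(I+P)f\rangle=\sum_{\text{edges}}e^{\beta\min\{H(S),H(U)\}}(f(S)+f(U))^2+2\sum_S\nu(S)P(S,S)f(S)^2 .$$
By (T4), the endpoint $U$ of higher energy of any edge has $\nu(U)P(U,U)\ge K^{-6}e^{\beta H(U)}$. At the other endpoint, $f(S)^2\le2(f(S)+f(U))^2+2f(U)^2$. Every state lies on an edge, so $\langle f,(I+P)f\rangle\ge K^{-O(1)}\|f\|^2$. Thus $Q$ has spectrum in $[-1+K^{-O(1)},1]$, which implies (c).

(d) Apply (a) and (c) on each block, and enlarge $M$. $\square$

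## Appendix B: The Free Energy of a Level

Put $\tau=1/\beta$, $F_\beta(j)=\tau\ln Z_\beta(j)$ and $D_\beta(j)=\max F_\beta-F_\beta(j)$. Let $\phi_\beta(x)=\tau\ln(1+e^{\beta x})$. At $\beta=\infty$ we take limits, so $\phi_\infty(x)=x_+$ and $F_\infty(j)$ is the largest value of $H$ at level $j$. With $K_j=K-j+1$, define
$$G_\beta(j,\gamma)=v_j+m\gamma+\sum_{k\ge j}\phi_\beta(w_k-\gamma),\qquad\gamma_j=a\Big(1-\frac m{K_j}\Big),\qquad\Phi_\beta(j)=G_\beta(j,\gamma_j).$$
With $\kappa=\pi^2/(6a)$, define
$$\psi(\theta)=\theta+2\alpha-\frac{\alpha\rho}{1-\theta},\qquad\psi_\beta(\theta)=\psi(\theta)+\kappa\tau^2(1-\theta).$$
These functions are strongly concave on $[0,1-\rho]$. Their maximizers are $\theta^*=1-\sqrt{\alpha\rho}\in(0,1-\rho)$ and, for large $\beta$, $\theta_\beta=\theta^*-\Theta(\tau^2)$. Fix $\theta_1\in(\theta^*,1-\rho)$ and let $J=\{1,\dots,\theta_1K\}$.

**Lemma 2.** *(a) For $\beta\ge1/\lambda$ and all levels, $F_\beta(j)=\inf_\gamma G_\beta(j,\gamma)+O(\lambda^2)$.*

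*(b) For $\lambda^2/2\le\beta\le\infty$ and $i,j\in J$, we have $F_\beta(j)=\Phi_\beta(j)+O(\lambda^2)$ and*
$$\Phi_\beta(j)-\Phi_\beta(i)=K[\psi_\beta(j/K)-\psi_\beta(i/K)]+O(\lambda\sqrt{|j-i|}).$$

*(c) For the same $\beta$, $\max F_\beta=K\psi(\theta^*)+\Theta(K\tau^2)+O(\lambda\sqrt K)$, and for all levels*
$$D_\beta(j)=\Theta\big((j-\theta_\beta K)^2/K\big)+O(\lambda^{4/3}K^{1/3}).$$

*(d) For $\lambda^2\le\beta<\infty$, $i,j\in J$ and $x=|j-i|$,*
$$\partial_\beta\ln\frac{Z_\beta(j)}{Z_\beta(i)}=K[\psi(j/K)-\psi(i/K)]+O(\tau^2x+\lambda\sqrt x+\lambda^2+\lambda^2\tau\sqrt K).$$

*Proof.* (a) Sum $\exp(\beta(v_j+\sum_{k\in S}w_k))$ over all $m$-subsets of $\{j,\dots,K\}$. Replacing the smallest element by $j$ shows that this sum is within a factor $K^{O(1)}e^{a\beta}$ of $Z_\beta(j)$. It equals $e^{\beta G_\beta(j,\gamma)}$ times the probability that independent Bernoulli variables with odds $e^{\beta(w_k-\gamma)}$ sum to $m$.

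At the minimizing $\gamma$, their sum has mean $m$. An integer mean of a sum of independent Bernoulli variables is a mode [17], so the probability is at least $1/(K+1)$. If $K_j=m$, let $\gamma\to-\infty$ instead.

(b) For $\gamma$ in a fixed compact subinterval of $(0,a)$, the identity $\int(\phi_\beta(x)-x_+)dx=\pi^2\tau^2/6$ and (T2) give
$$\mathbb E\phi_\beta(w-\gamma)=\frac{(a-\gamma)^2}{2a}+\kappa\tau^2+O(e^{-c\beta}),\qquad\partial_\gamma G_\beta(j,\gamma)=\frac{K_j}{a}(\gamma-\gamma_j)+O(\lambda\sqrt K). \tag{4}$$
By convexity, the minimizer is within $O(\lambda/\sqrt K)$ of $\gamma_j$, and the minimum is $\Phi_\beta(j)-O(\lambda^2)$.

Let $X(j,\gamma)=G_\beta(j,\gamma)-j-m\gamma-K_j\mathbb E\phi_\beta(w-\gamma)$. By (T1) and (T2), both $X$ and $\partial_\gamma X$ are $O(\lambda\sqrt K)$, and $X(j,\gamma)-X(i,\gamma)=O(\lambda\sqrt{|j-i|})$. Also $|\gamma_j-\gamma_i|=O(|j-i|/K)$. The claim follows from
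$$\Phi_\beta(j)=K\psi_\beta(j/K)+X(j,\gamma_j)+O(1). \tag{5}$$

(c) On $J$, use (5), part (b), strong concavity, and $\lambda\sqrt x\le\epsilon x^2/K+C_\epsilon\lambda^{4/3}K^{1/3}$. At every level, $G_\beta(j,\gamma)=j+m\gamma+K_j\mathbb E(w-\gamma)_++o(K)$ uniformly in $\gamma$. So $F_\beta(j)=K\psi(j/K)+o(K)$, and $D_\beta=\Theta(K)$ outside $J$.

(d) Let $A_j(\beta)=\beta\Phi_\beta(j)$ and $\sigma(y)=1/(1+e^{-y})$. Then $A_j'$ is $\Phi_\beta(j)$ with $\phi_\beta(y)$ replaced by $y\sigma(\beta y)$. This function and its derivative have total variation $O(1)$ on $[-a,a]$. Its mean is as in (4), with $-\kappa\tau^2$ in place of $\kappa\tau^2$. The proof of (b) thus gives
$$A_j'-A_i'=K[\psi(j/K)-\psi(i/K)]+O(\tau^2x+\lambda\sqrt x).$$
Applying (T2) to $y^2\sigma'(\beta y)$ gives $A_j''=O(K\tau^3+\lambda\tau^2\sqrt K)$. The function $\ln Z_\beta(j)$ is convex and equals $A_j(\beta)+O(\beta\lambda^2)$. Bound its derivative by the two difference quotients with step $\frac12\min\{\beta,\beta^2/\sqrt K\}$. This gives $\partial_\beta\ln Z_\beta(j)=A_j'+O(\lambda^2+\lambda^2\tau\sqrt K)$. $\square$

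**Lemma 3.** *Assume one of the following:*

*(i) $1/\lambda\le\beta\le2\lambda^2$, $\Lambda=K/\lambda^9$ and $B=\lambda^{11}$;*

*(ii) $\lambda^2\le\beta\le K$, $\lambda^2K^{1/3}\le\Lambda\le K$ and $B=\lambda^2\sqrt{K/\Lambda}$.*

*Let $k$ maximize $F_\beta$. If $b$ lies between $j$ and $k$ and $D_\beta(b)\ge\Lambda$, then $F_\beta(j)-F_\beta(b)\le CB$. Moreover, after at least $e^{C(1+\beta)B}$ steps of $P_\beta$ from any start, the law $p$ satisfies $\sum p^2/\pi_\beta\le K^3e^{\beta\Lambda}$.*

*Proof.* Let $D=D_\beta(b)$ and assume $j\neq b$. We have $|k-b|\le K$, and in case (ii) Lemma 2(c) gives $|k-b|=O(\sqrt{KD})$. In both cases, $\lambda\sqrt{|k-b|}+\lambda^2=o(D)$.

Let $\gamma$ minimize $G_\beta(b,\cdot)$. By Lemma 2(a), every level $i$ satisfies
$$F(i)-F(b)\le G(i,\gamma)-G(b,\gamma)+O(\lambda^2).$$
By (T1) and (T2), the difference on the right is linear in $i-b$, up to $O(\lambda\sqrt{|i-b|})$. Taking $i=k$ shows that its slope toward $k$ is at least $q=D/(2|k-b|)$. Taking $i=j$ then gives
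$$F(j)-F(b)\le\max_{x\ge0}(C\lambda\sqrt x-qx)+O(\lambda^2)=O(B).$$

Now let $f=p/\nu$. For each $j$, let $j'$ be the first level from $j$ toward $k$ with $D_\beta(j')<\Lambda$. Then $Z(j)\le Z(j')$ and $\bar f_{j'}\le1/Z(j')$. Using $\bar f_j^2\le2(\bar f_j-\bar f_{j'})^2+2\bar f_{j'}^2$ and Lemma 1(a),(b), we get
$$\|f\|^2\le e^{O((1+\beta)B)}\mathcal E(f)+2K^2e^{\beta\Lambda}/Z .$$
By Lemma 1(c), the excess of $Z\|f\|^2=\sum p^2/\pi$ over $2K^2e^{\beta\Lambda}$ shrinks by a factor $1-e^{-O((1+\beta)B)}$ per step. Initially it is at most $e^{O((1+\beta)K)}$. $\square$

## Appendix C: Proof of Theorem 1

We consider only the first $e^L$ steps. By (T4), a step with $\beta\ge K^6$ lowers the energy with probability at most $e^{-K}$. So we may replace $\beta_i$ by $\min\{\beta_i,K^6\}$, at a cost of $e^{L-K}$ in probability.

**Step 1: High temperatures.** Let $\mathcal G=\{H\ge H^*-K/\lambda^6\}$. Lemma 2(c), at $\beta=\lambda^3$ and $\beta=\infty$, gives $|\mathcal G|\le e^{O(K/\lambda^3)}$. The quantity $Z_\beta e^{-\beta H^*}$ is nonincreasing in $\beta$, so it is at least $e^{cK/\lambda^2}$ for all $\beta\le2\lambda^2$. Hence $\pi_\beta(\mathcal G)\le e^{-cK/\lambda^2}$ in this range.

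Let $i_0\le e^L$ be the last step with $\beta_i\le\lambda^2$. If $\beta_i\le2/\lambda$, then (2) gives $\Pr(s_i\in\mathcal G)\le e^{-cK}$.

For any other $i\le i_0$, consider the preceding $t=e^{\lambda^{14}}$ steps. By gradualness, each of their kernels is entrywise at most $\exp(O(Kte^{-\lambda^{15}}))P_{\beta_i}$. Their product is therefore at most $2P_{\beta_i}^t$. By Lemma 3(i), the law $p_i$ of $s_i$ satisfies
$$\sum p_i^2/\pi_{\beta_i}\le e^{3K/\lambda^7}. \tag{6}$$
By Cauchy–Schwarz, $\mathcal G$ is visited by time $i_0$ with probability at most $e^{-cK/\lambda^2}$. If $i_0=e^L$, we are done. Otherwise, (6) also holds at $i_0$ with $\pi_{\lambda^2}$.

**Step 2: Removing unlikely trajectories.** At time $i_0$, kill the chain unless
$$\ell(S)\le(\theta^*-c_1\lambda^{-4})K\quad\text{and}\quad H(S)\ge H^*-K/\lambda. \tag{7}$$
For small $c_1>0$, Lemma 2(c) shows that the first condition fails with $\pi_{\lambda^2}$-probability at most $e^{-cK/\lambda^6}$. The second fails with probability at most $K^22^Ke^{-\lambda K}$. By (6), the killed mass is at most $e^{-cK/\lambda^6}$.

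Put $c_0=\Gamma e^{-2\Gamma}/8$, and fix $\theta_0\in(0,\theta^*)$ with $\psi'(\theta_0)\le c_0$. For some constant $\epsilon>0$, all levels below $\theta_0K$ have $H<h_0:=H^*-\epsilon K$. From now on, kill the chain whenever $H<h_0$. By (7), the domination principle applies with $A=e^{-\lambda^2\epsilon K/2}$. Each step thus kills mass at most $K^22^KA\le e^{-K}$.

**Step 3: Epochs and traps.** Set
$$W=(\lambda L)^{4/3},\qquad\delta=\frac1{\lambda\sqrt W},\qquad\eta=\frac{W^{3/4}}{\lambda^3\sqrt K},\qquad\beta^{(r)}=\lambda^2(1+\eta)^r .$$
Epoch $r\ge0$ consists of the steps with $\beta^{(r)}<\beta_i\le\beta^{(r+1)}$. There are $O(\lambda/\eta)$ epochs. Give each a slot of $\lambda^2+1$ consecutive windows of $W$ levels. The total length is $O(\lambda^3W/\eta)=O(\delta K/\lambda)$, so the slots fit, in increasing order, in $[(\theta^*-2\delta)K,(\theta^*-\delta)K]$. On this interval, $0\le\psi'=O(\delta)$.

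For a window $[b,b+W]$ in slot $r$ and $\beta=\beta^{(r)}$, Lemma 2(b) and (4) give
$$F_\beta(b+W)-F_\beta(b)=\sum_{k=b}^{b+W-1}\big(\xi_k-\phi_\beta(w_k-\gamma_{b+W})\big)+O\Big(\frac{W^2}K+\frac{\lambda W}{\sqrt K}+\lambda^2\Big).$$
The error is $o(\sqrt W)$. Under the unconditioned law of the scores, the summands are i.i.d., with mean $O(\delta)-\kappa\tau^2$, variance at least $1$, and bounded third absolute moment. By the Berry–Esseen theorem, their sum is at least $2\sqrt W$ below its mean with probability at least $0.01$.

The sums for different windows are independent. So, with probability at least $1-K\,0.99^{\lambda^2}$, every slot $r$ has a window $[b_r,b_r+W]$, other than its last, with
$$F_{\beta^{(r)}}(b_r)-F_{\beta^{(r)}}(b_r+W)\ge h_r:=\sqrt W+\kappa W/(\beta^{(r)})^2. \tag{8}$$
These windows depend on neither the graph nor the schedule, and $b_{r+1}\ge b_r+2W$. In epoch $r$, we also kill the chain when its level exceeds $b_r+W$.

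Fix an epoch, write $b=b_r$ and $h=h_r$, and let $\beta\in[\beta^{(r)},\beta^{(r+1)}]$. The AM–GM inequality gives
$$\beta h\ge cW^{3/4}=c\lambda L. \tag{9}$$
By Lemma 2(d), for $b\le j\le b+W$,
$$\Big|\partial_\beta\ln\frac{Z_\beta(j)}{Z_\beta(b)}\Big|\le\omega:=C\lambda^2\Big(h+\frac{\sqrt K}{\beta^{(r)}}\Big),\qquad\eta\beta\omega=O\Big(\lambda^2\eta\beta h+\frac{W^{3/4}}\lambda\Big)=o(\beta h). \tag{10}$$

**Step 4: The weighted norm.** For $j<b$, let $n(j)$ count the large gaps between $j$ and $b$. For $j\ge b$, let $n(j)=0$. On the levels in $[\theta_0K,b+W]$, define $N$ and $V$ using
$$\mu(S)=\nu_\beta(S)\exp\big(\tfrac12\beta^{(r)}\Gamma\,n(\ell(S))\big)\big/Z_\beta(b).$$
For $j\le b$, Lemma 2(b) and (T3) give $\tau\ln\mu(j)\ge(2c_0-c_0)(b-j)-O(\lambda\sqrt{b-j}+\lambda^2)$. For $j\ge b$, we use $\psi_\beta'\ge-\kappa\tau^2$ and (T1). We obtain
$$\tau\ln\mu(j)\ge\begin{cases}c_0(b-j)/2-O(\lambda^2),&j\le b,\\-(v_j-v_b)/4-O(\lambda^2),&j\ge b.\end{cases} \tag{11}$$
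Let $p$ be the law of the surviving chain. Killing can only decrease $N$.

*One step at fixed $\beta$.* Take as blocks the sets of levels with equal $n$, and let $Q$ be as in Lemma 1(d). Consider an edge between different blocks, with $\ell(S)<\ell(U)$, and put $q=v_{\ell(U)}-v_{\ell(S)}$. Then $\ell(S)<b$, $|H(U)-H(S)-q|\le a$, and $q\ge\Gamma(n(\ell(S))-n(\ell(U)))\ge\Gamma$. Hence
$$K^{-2}e^{\beta(q/2-a)}\le\mu(U)/\mu(S)\le K^2e^{\beta(H(U)-H(S))}.$$
Also $P(U,S)\le e^{-\beta(H(U)-H(S))}$. Put $\zeta(S)=e^{-\beta(v_{\ell(S)}-v_b)_+/8}$. Then
$$\max\Big\{P(S,U)\sqrt{\tfrac{\mu(S)}{\mu(U)}},\ P(U,S)\sqrt{\tfrac{\mu(U)}{\mu(S)}}\Big\}\le Ke^{\beta a/2-\beta q/4}\le Ke^{-\beta}\zeta(S)\zeta(U).$$

Let $x=p/\sqrt\mu$ and $y=pQ/\sqrt\mu$, and let $|\cdot|$ be the Euclidean norm. On the levels under consideration, $pP/\sqrt\mu$ equals $y$ plus the image of $x$ under the matrix whose entries were just bounded. This matrix has at most $K^2$ nonzero entries in each row and column. The new law $p'$ therefore satisfies
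$$N(p')\le|y|^2+2K^3e^{-\beta}\big(|\zeta x|^2+|\zeta y|^2\big).$$
By (11), $|\zeta x|^2\le V(p)+e^{O(\beta\lambda^2)}$ and $|\zeta y|^2\le V(pQ)+e^{O(\beta\lambda^2)}$. Since $\beta\ge\lambda^2$, Lemma 1(d) yields
$$N(p')\le N(p)-V(p)/(2M)+e^{O(\beta\lambda^2)}. \tag{12}$$

*Raising $\beta$ by $\Delta\le e^{-\lambda^{15}}$.* Every $\mu(S)$ changes by a factor $1+O(K\Delta)$. The quantity $\sqrt V$ is the distance in $L^2(1/\mu)$ from $p$ to the measure $p(\ell(S))\mu(S)/\mu(\ell(S))$, whose norm is at most $\sqrt N$. Its new value is thus at most $(1+O(K\Delta))\sqrt V+O(K\Delta)\sqrt N$, which gives
$$V_{new}\le\big(1+\tfrac1{2M}\big)V+O(MK^2\Delta^2)N .$$
In the remaining part $\sum_jp(j)^2/\mu(j)$, the levels $j<b$ contribute at most $e^{O(\beta\lambda^2)}$, by (11). Each other term grows by a factor at most $e^{\omega\Delta}$, by (10).

Combining this with (12), a raise followed by a step gives
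$$N_{new}\le\big(e^{\omega\Delta}+O(MK^2\Delta^2)\big)N+e^{O(\beta\lambda^2)}.$$
Over the epoch, $\sum\Delta\le\eta\beta^{(r)}$ and $\sum MK^2\Delta^2=o(1)$. A final raise to $\beta^{(r+1)}$ without a step costs a factor $1+o(1)$. So if $N\le1$ at the start of the epoch, then throughout it
$$N\le e^{\eta\beta\omega+1}\big(1+e^{L+O(\beta\lambda^2)}\big)=e^{o(\beta h)}, \tag{13}$$
by (9), (10) and $\lambda^2=o(h)$.

**Step 5: Every epoch starts with $N\le1$.** For epoch $0$, (7) and $\delta=o(\lambda^{-4})$ give $b_0-j\ge cK/\lambda^4$ at every occupied level. By (11), $\mu\ge e^{cK/\lambda^2}\pi_{\lambda^2}$ there. Now (6) gives $N\le1$.

At the end of epoch $r$, all occupied levels are at most $b_r+W$. Switching to the next epoch's measure at $\beta=\beta^{(r+1)}$ multiplies $\mu$ on these levels by at least
$$\exp\Big(\beta\big[F_\beta(b_r)-F_\beta(b_{r+1})\big]+\tfrac12\beta^{(r)}\Gamma\,n'\Big),$$
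where $n'$ counts the large gaps between $b_r+W$ and $b_{r+1}$. The bracket is at least $-o(b_{r+1}-b_r)$, while $n'\ge c(b_{r+1}-b_r)$ by (T3). The factor is thus at least $e^{c\beta W}$. Since $h=o(W)$, (13) gives $N\le1$ for the next epoch.

**Step 6: The traps hold.** One swap can raise the level above $b+W$ only from the set $\mathcal B$ of selections with exactly one client of rank at most $b+W$. Replace that client by client $b+W$. This map is at most $K$-to-one. It does not decrease $\beta v_\ell+\frac12\beta^{(r)}\Gamma n(\ell)$, because each large gap is at least $\Gamma$. By (8) and (10),
$$\mu(\mathcal B)\le K^3e^{a\beta}\mu(b+W)\le e^{-(1-o(1))\beta h}.$$
By (13) and (9), $p(\mathcal B)\le\sqrt{N\mu(\mathcal B)}\le e^{-c\lambda L}$ at every step.

Summed over all steps, the probabilities discarded in this proof total at most $e^{-L}$. Outside these events, the chain avoids $\mathcal G$ until $i_0$, and
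$$\ell(s_i)\le(\theta^*-\delta)K\qquad\text{for }i_0\le i\le e^L. \tag{14}$$
By Lemma 2(c) at $\beta=\infty$, these levels have
$$H^*-H\ge c\delta^2K-O(\lambda^{4/3}K^{1/3})>K\lambda^{-4}L^{-4/3},$$
since $\delta^2=\lambda^{-10/3}L^{-4/3}$ and $L\le\sqrt K/\lambda^9$. Selections outside $\mathcal G$ obey the same final bound. $\square$

## Appendix D: Proof of Theorem 2

To *raise* $\beta$ means to increase it by $e^{-\lambda^{15}}$ per step. To *hold* means to keep it fixed.

**Part (a).** Raise $\beta$ from $0$ to $L^{1/3}$ and hold for $e^L/2$ steps. Then raise it to $K$ and hold for $e^{\lambda^{15}}$ steps. This takes fewer than $e^L$ steps.

Let $\Lambda=\lambda^6KL^{-4/3}$. At $\beta=L^{1/3}$, Lemma 3(ii) has $\beta B=L/\lambda$, so it applies after the first hold. At that time, $D_\beta(\ell)\ge2\Lambda$ has probability at most $(K^4e^{-\beta\Lambda})^{1/2}=o(1)$. By Lemma 2(c), the level is then at least $\theta^*K-O(\sqrt{K\Lambda})$.

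At most $2Ke^{\lambda^{15}}$ steps remain. A move that lowers the level across a large gap loses at least $\Gamma-a\ge1$ in $H$, so it is accepted with probability at most $e^{-\lambda^{16}}$. With high probability, no such move occurs, and by (T3) the level falls by at most $\lambda^3$. By (14), it also stays below $\theta^*K$. It therefore stays in an interval $I$ on which $F_\beta\ge F_\infty\ge H^*-O(\Lambda)$.

During the last hold, kill the chain outside $I$, and put $F_{min}=\min_IF_K$. Apply Lemma 1(d) with $\mu=\nu_K$. Initially $N\le1$, and always $N-V\le e^{-KF_{min}}$. So $N\le2e^{-KF_{min}}$ after $O(MK^2)$ steps. By Cauchy–Schwarz, the surviving mass on $\{H\le F_{min}-2\}$ is then at most $(2K^22^Ke^{-2K})^{1/2}=o(1)$. The error is thus $O(\Lambda/K)\le\lambda^7L^{-4/3}$.

**Part (b).** We first show that one short interval of levels dominates at all low temperatures. The perturbation argument is in the spirit of [18]. For $j\in J$, let
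$$Y(j)=\Xi_j+m\gamma_j+\sum_{k\ge j}(w_k-\gamma_j)_+,$$
and let $\hat\jmath$ be its almost surely unique maximizer.

Fix $j$. Put $t_k=\lambda^{-2}(k-j+1)^{-1/2}$ for $k\ge j$, and $t_k=-\lambda^{-2}(j-k)^{-1/2}$ for $k<j$. Replacing each $\xi_k$ by $(1+t_k)\xi_k$ increases every $Y(i)-Y(j)$ by at least $\lambda^{-2}|\Xi_i-\Xi_j|/\sqrt{|i-j|}$. Let $\mathcal A_j\subset\{\hat\jmath=j\}$ be the event that $j$ is the maximizer after this replacement. A change of measure gives
$$\Pr(\mathcal A_j)=\mathbb E\Big[\mathbf 1\{\hat\jmath=j\}\prod_k(1+t_k)^{-1}e^{\xi_kt_k/(1+t_k)}\Big].$$
We have $\sum t_k^2=O(\lambda^{-3})$ and $\max|t_k|\le\lambda^{-2}$. By Bernstein's inequality, the product is at least $e^{-\lambda^{-1/2}}$, except with probability $e^{-c\lambda^{3/2}}=o(1/K)$. Hence $\sum_j\Pr(\mathcal A_j)\to1$. Together with (T1), this shows that with high probability
$$Y(\hat\jmath)-Y(j)\ge\lambda^{-2}\sqrt x-1\qquad\text{for all }j\in J,\text{ where }x=|j-\hat\jmath|. \tag{15}$$

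The function $Y$ obeys the same increment estimate as $\Phi_\infty$, so $\hat\jmath=\theta^*K+O((\lambda K)^{2/3})$. The function $\phi_\beta-\phi_\infty$ has total variation $O(\tau)$, and its derivative has total variation $O(1)$. The proof of Lemma 2(b) therefore gives
$$F_\beta(\hat\jmath)-F_\beta(j)=Y(\hat\jmath)-Y(j)+O\big(\tau^2x+\lambda\tau\sqrt x+\lambda x/\sqrt K+\lambda^2\big).$$
Let $\beta\ge\beta_*:=\lambda^2K^{1/6}$. By (15), this difference is at least $1$ when $\lambda^9<x\le\lambda^2K^{2/3}$. Lemma 2(c) gives the same for all more distant levels.

Let $\mathcal C$ be the set of selections with $|\ell(S)-\hat\jmath|\le\lambda^9$. We have shown that $\pi_\beta(\mathcal C)\ge1-Ke^{-\beta}$ and, by taking $\beta=\infty$, that $\mathcal C$ contains the optimum $S^*$. On these levels $F_\beta$ varies by $O(\lambda^6)$, so Lemma 1(a),(b) give
$$\sum_{S\in\mathcal C}\pi_\beta(S)(f(S)-\bar f_{\hat\jmath})^2\le e^{O(\beta\lambda^6)}\mathcal E(f)/Z_\beta. \tag{16}$$

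We can now give the schedule. Every hold lasts $t=\exp(\lambda^7\sqrt K/2)$ steps. Raise $\beta$ to $\beta_*$ and hold. Repeatedly raise it by $1/K$ and hold, until $\beta\ge\sqrt K$. Then hold once more. There are fewer than $K^2$ holds, so the total length is at most $\exp(\lambda^7\sqrt K)$.

*The first hold reaches equilibrium.* Apply Lemma 3(ii) with $\Lambda=\lambda^2K^{1/3}$. Every level $b$ between $j$ and the maximizer of $F$ satisfies $F(j)-F(b)\le\max\{\Lambda,CB\}=O(\lambda^2K^{1/3})$. By Lemma 1, the chain at $\beta_*$ mixes in $e^{O(\lambda^4\sqrt K)}$ steps. After the hold, its law is within $K^{-3}$ of $\pi_{\beta_*}$ in total variation.

*Later holds restore equilibrium.* Suppose that the law is $\pi_{\beta-1/K}$ before a raise. By the domination principle, its density $f$ with respect to $\pi_\beta$ is $O(1)$ afterward. By Lemma 1(c), $\mathcal E(f)/Z_\beta=O(M/t)$ at the end of the hold. By (16), $f$ is then within $e^{-\sqrt K}$ of a constant in $L^2(\pi_\beta)$ on $\mathcal C$. Both laws put mass $O(Ke^{-\beta})$ outside $\mathcal C$, so their distance is at most $K^{-3}$. These errors sum to $o(1)$.

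*The last hold visits the optimum.* Start from $\pi_\beta$, where now $\beta=\Theta(\sqrt K)$, and kill the chain at $S^*$. By (4) and (T2), $\Phi_\beta-\Phi_\infty=O(K\tau^2+\lambda\tau\sqrt K)=O(\lambda)$ on $J$. Hence $\max F_\beta\le H^*+O(\lambda^2)$ and $\pi_\beta(S^*)\ge e^{-O(\lambda^2\sqrt K)}$.

After $t$ steps, the surviving density satisfies $f\le1$, $f(S^*)=0$ and $\mathcal E(f)/Z_\beta\le M/t$. The term $S=S^*$ in (16) forces $\bar f_{\hat\jmath}=o(1)$. Then (16) shows that the surviving mass is $o(1)$. $\square$
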